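# The Price of Unknown Trust in Two-Part Private Data Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a platform that buys data from users who suffer both a local and a central Rényi privacy loss. As in the model of Fallah, Makhdoumi, Malekian, and Ozdaglar, each user privately knows how she weighs the two. We ask how much more the platform pays because it does not know these weights. With only one kind of privacy loss, the overpayment factor can be arbitrarily large. We show that with both kinds it is bounded in large markets by a constant that does not depend on the statistical task. A dominant-strategy mechanism that uses no prior pays at most $e/(e-1)+o(1)$ times the full-information cost, for every task with finitely many data values and outputs. For priors with a regular lower tail, we find the exact limit of the optimal Bayesian payment relative to this cost. It is the same for all tasks, and it equals $\sqrt2$ for the uniform prior. Averaged geometrically over market sizes, the worst ratio over priors is exactly $e^{1/e}\approx1.445$, and one prior-free mechanism guarantees it. The same results hold for mean estimation with linear estimators and Gaussian noise.

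## 1 Introduction

A person who contributes data to a study is exposed twice: to the organization that collects her report, and to everyone who reads the published result. How much the first exposure matters depends on how much she trusts the organization. Fallah et al. [2022a] model this by giving user $i$ a private sensitivity $c_i\in[0,1]$. Her cost is $c_i$ times her local privacy loss plus $1-c_i$ times her central privacy loss. They derive an optimal Bayesian mechanism for estimating a mean with a linear estimator.

Any such mechanism pays information rents, because a trusting user can claim to be distrustful. Their characterization does not say how large the rents are, which leads to our question:

*How much does a platform lose by not knowing how much each user trusts it, and how does the loss depend on what it wants to compute?*

With a single kind of privacy loss, no bound is possible. Suppose a user's cost is $c_i$ times that loss and $c_i$ has distribution function $c^\beta$. Her virtual cost is then $(1+1/\beta)c_i$. By the payment formula of Myerson [1981], every mechanism pays in expectation at least $1+1/\beta$ times the full-information cost. This holds for any number of users, and the factor diverges as $\beta\to0$.

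Two-part markets behave differently. A platform with many users buys from those with $c_i$ near zero. It knows little, in relative terms, about their price $c_i$ for local loss, but it knows that their price $1-c_i$ for central loss is close to one. It can also move its spending from the first loss to the second. If it concentrates a protocol on a smaller and more trusting group, local compensation falls, while the total central loss grows in inverse proportion to the group's size. We show that this exchange rate is available for every protocol, so the answer does not depend on the task.

We make three contributions. First, we determine the full-information cost of every task up to a constant factor (Theorem 1). Second, we give a prior-free truthful mechanism that pays at most $e/(e-1)+o(1)$ times this cost in every market with enough trusting users (Theorem 2). Third, we obtain sharp constants in the Bayesian setting. The ratio converges to an explicit function of the prior's lower tail when that tail is regular (Theorem 3), and its geometric mean over market sizes is at worst exactly $e^{1/e}$ (Theorem 4). The benchmark and the lower bounds allow arbitrary channels, estimators, and interaction.

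**Related literature:** The closest work is Fallah et al. [2022a], from which we take the utility model. Fallah et al. [2022b] treat the central and local settings separately. Both characterize Bayesian mechanisms for a mean. Ghosh and Roth [2011] began the study of privacy auctions. They observe that a truthful mechanism cannot in general match an omniscient buyer, and they use an envy-free benchmark, as do Fleischer and Lyu [2012]. Roth and Schoenebeck [2012] and Chen and Zheng [2019] include users at random and compete with the best truthful survey. We know of no earlier comparison with the full-information cost in the two-part model.

Our question is one of frugality in procurement [Archer and Tardos, 2002, Karlin et al., 2005], where the true optimal cost is usually too strong a benchmark. Anari et al. [2014] obtain a $1-1/e$ fraction of the optimal value for a budget-constrained buyer with additive values in a large market, and the exponential weighting in Theorem 2 is related to their allocation rule. Bergemann et al. [2025] obtain prior-free surplus guarantees by paying the seller a fixed share of the buyer's utility. Our setting has no additive or submodular value function, and one user's central loss depends on how the others are used.

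Our mechanism is an affine version of the Vickrey–Clarke–Groves (VCG) mechanism. The view of VCG rents as marginal products that add up in a large economy is due to Makowski and Ostroy [1987]. That subsampling reduces Rényi losses quadratically is also known; see Wang et al. [2019]. What we add is an adding-up bound for arbitrary private protocols, accurate in its leading constant.

## 2 Problem Formulation

A *task* consists of a finite data space $\mathcal X$, a family $\mathcal P$ of distributions on $\mathcal X$, a finite output space $\mathcal A$, a loss $L:\mathcal P\times\mathcal A\to[0,1]$, and a target $r$. Users $1,\dots,n$ hold independent samples $X_i$ from an unknown $P\in\mathcal P$, independent of their sensitivities. The *risk* of a procedure with output $A$ is $\sup_{P\in\mathcal P}\mathbb E[L(P,A)]$. Examples include hypothesis testing, estimation on a grid, and learning a classifier from a finite class.

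### 2.1 Local and central privacy guarantees

Fix $\alpha\in(1,\infty)$ and let $D_\alpha$ denote Rényi divergence. The *level* of a channel $\mathcal C$ is $\max_{x,x'}D_\alpha(\mathcal C(x)\|\mathcal C(x'))$.

In a *protocol*, the platform draws a seed $\omega$ and makes finitely many queries. A query names a user and a channel, which she applies to her datum. It may depend on $\omega$ and on earlier answers. The platform then publishes an element of $\mathcal A$, and the public sees neither the seed nor the answers. We write $M(x)$ for the law of the output on $x\in\mathcal X^n$.

**Definition 1** (two-part contract)**.** A *contract* $\pi$ is a protocol together with promised levels $0\le\varepsilon_i^{(c)}\le\varepsilon_i^{(l)}<\infty$ such that, for each user $i$:

1. In every run with seed $\omega$, the levels of the channels sent to $i$ sum to at most some $e_i(\omega)$, where $\mathbb E[e_i(\omega)]\le\varepsilon_i^{(l)}$.
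2. $D_\alpha(M(x)\|M(x'))\le\varepsilon_i^{(c)}$ whenever $x$ and $x'$ differ only in coordinate $i$.

The contract is *feasible* if its risk is at most $r$.

By composition [Mironov, 2017], $e_i(\omega)$ bounds user $i$'s Rényi loss to the platform given $\omega$. Thus we allow lotteries over local losses, which a user with linear utility evaluates by their mean. Section 4.3 treats linear Gaussian estimators, where no lottery is needed.

**Assumption 1.** *We have $r_*<r<r_0$, where $r_*$ is the infimum of the risk over all contracts with any number of users, and $r_0$ is its infimum over protocols that make no query.*

### 2.2 Mechanisms and the full-information benchmark

A *mechanism* maps reported sensitivities to a feasible contract and payments $t_i$, possibly at random. User $i$ has utility $t_i-c_i\varepsilon_i^{(l)}-(1-c_i)\varepsilon_i^{(c)}$. The platform minimizes its total payment. Accuracy is therefore a constraint here, as in Ghosh and Roth [2011], rather than a term in the objective.

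For $\lambda\in(0,1]$, define

$$C_\lambda(\pi;\mathbf c)=\sum_{i=1}^n c_i\big(\varepsilon_i^{(l)}-\varepsilon_i^{(c)}\big)+\lambda\sum_{i=1}^n\varepsilon_i^{(c)},\qquad V_\lambda(\mathbf c)=\inf_{\pi\text{ feasible}}C_\lambda(\pi;\mathbf c).\tag{1}$$

The users' total privacy cost is $C_1$. A platform that knew $\mathbf c$ would pay the *first-best cost* $\mathrm{FB}(\mathbf c)=V_1(\mathbf c)$.

Let $c_{(1)}\le\dots\le c_{(n)}$ be the sorted sensitivities. We measure the size of the market by its *trust index*

$$h=h(\mathbf c)=\max\{m:\ c_{(m)}\le1/m\}.\tag{2}$$

Throughout, $K$ denotes a constant that depends only on the task and $\alpha$ and may change between occurrences. We assume $n\ge n_0$, where $n_0$ is another such constant.

**Theorem 1.** *Suppose Assumption 1 holds. For every $\mathbf c\in[0,1]^n$,*

$$\frac1{Kh}\le\mathrm{FB}(\mathbf c)\le\frac Kh .$$

For the lower bound, we control the influence of the $h$ most trusting users by their central levels and that of the others by their local levels. For the upper bound, we spread a fixed protocol over the $h$ most trusting users.

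## 3 From information rents to central privacy losses

Let $\delta=1/\log n$. Call a contract *smooth* if every output has probability at least $\delta$ on every dataset. Fix a finite *menu* $\mathcal M$ of smooth feasible contracts such that

$$\Phi_\lambda(\mathbf c):=\min_{\pi'\in\mathcal M}C_\lambda(\pi';\mathbf c)\le C_\lambda(\pi;\mathbf c)+n^{-3}$$

for all smooth feasible $\pi$, all $\mathbf c$, and all $\lambda\le1$. The Appendix shows that such a menu exists. Only our mechanism is restricted to it; the benchmark is not.

---

**Algorithm 1:** VCG with discounted central losses

**Input:** Reports $\mathbf c$, and a discount $\lambda\in(0,1]$ chosen independently of them.

1. Choose $\pi\in\mathcal M$ minimizing $C_\lambda(\pi;\mathbf c)$, breaking ties in a fixed order.
2. Pay each user
$$t_i=c_i\varepsilon_i^{(l)}+(1-c_i)\varepsilon_i^{(c)}+R_i,\qquad R_i=\Phi_\lambda(1,\mathbf c_{-i})-\Phi_\lambda(\mathbf c).\tag{3}$$

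**Output:** The contract $\pi$ and the payments $(t_i)_{i=1}^n$.

---

Let $B_\lambda(\mathbf c)=\sum_i\varepsilon_i^{(c)}$ be the total central loss of the chosen contract. Our main technical result bounds the rents $R_i$ in terms of this quantity.

**Proposition 1.** *Suppose Assumption 1 holds. In Algorithm 1, truthful reporting is a dominant strategy and gives nonnegative utility. If $h\ge\log^6n$ and $\lambda\in[\delta,1]$, then $\sum_iR_i\le\lambda B_\lambda+K\delta/h$, and hence*

$$\sum_{i=1}^nt_i\le\Phi_\lambda+B_\lambda+K\delta/h .\tag{4}$$

*Proof Sketch of Proposition 1:* A user's rent is at most the cost of doing without her. We give her role to a random user among those slightly more trusting than she is. This costs essentially nothing more in local compensation. Square roots of small Rényi losses nearly obey a triangle inequality. Summed over all removed users, the substitutes' central losses therefore rise by at most about $2B_\lambda$, while the removals save $B_\lambda$. Reusing a datum harms accuracy, but central privacy makes the harm small enough to repair at negligible cost. ∎

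Since $B_\lambda$ is the derivative of $\Phi_\lambda$ in $\lambda$, the bound (4) suggests drawing $\lambda$ with an exponential density.

**Theorem 2.** *Suppose Assumption 1 holds. Run Algorithm 1 with $\lambda$ drawn from the density proportional to $e^\lambda$ on $[\delta,1]$. The mechanism is truthful and individually rational for every draw. For every $\mathbf c$ with $h(\mathbf c)\ge\log^6n$,*

$$\mathbb E_\lambda\Big[\sum_{i=1}^nt_i\Big]\le\Big(\frac e{e-1}+\frac K{\log n}\Big)\mathrm{FB}(\mathbf c).$$

The task affects only how large the market must be before the error term is small.

## 4 Optimal payments in large markets

We now let the sensitivities be random.

**Assumption 2.** *The $c_i$ are independent with a common distribution function $F$, whose density $f$ is positive on $(0,1)$. For some $\beta_0>0$, we have $F(c)\ge c^{\beta_0}$ for all small $c$.*

Let $\mathrm{FB}_n=\mathbb E[\mathrm{FB}(\mathbf c)]$. Let $\mathrm{OPT}_n$ be the infimum of the expected total payment over all Bayesian incentive compatible, interim individually rational mechanisms. Let $T_n(\lambda)$ be the expected total payment of Algorithm 1. Then $\mathrm{FB}_n\le\mathrm{OPT}_n\le T_n(\lambda)$.

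### 4.1 The exact ratio for a regular lower tail

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $cf(c)/F(c)\to\beta\in(0,\infty)$ as $c\to0$. With $\lambda=\beta/(1+\beta)$,*

$$\lim_{n\to\infty}\frac{\mathrm{OPT}_n}{\mathrm{FB}_n}=\lim_{n\to\infty}\frac{T_n(\lambda)}{\mathrm{FB}_n}=\lambda^{-\lambda}.$$

For $F(c)=c^\beta$, a market with one kind of privacy loss has ratio at least $1/\lambda$. In a two-part market this number is raised to the power $\lambda$. In particular, every density with a finite positive limit at zero gives $\sqrt2$, whatever the task.

### 4.2 The worst prior

The function $\lambda^{-\lambda}$ has maximum $e^{1/e}$, attained at $\lambda=1/e$. Without a regular tail, Theorem 3 gives no limit. Nevertheless, no prior is worse on average over market sizes, and the platform does not need to know the prior.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Then*

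$$\limsup_{N\to\infty}\ \exp\Big(\frac1{\log N}\sum_{n=n_0}^N\frac1n\log\frac{T_n(1/e)}{\mathrm{FB}_n}\Big)\le e^{1/e}.$$

*The constant is optimal for every task: if $F(c)=c^{1/(e-1)}$, then $\mathrm{OPT}_n/\mathrm{FB}_n\to e^{1/e}$.*

The proof shows that discounting central losses by $\lambda$ has the same effect as enlarging the market by a factor $1/\lambda$. The bounds for different market sizes then telescope.

### 4.3 Linear estimators with Gaussian noise

Consider the estimators in Section 4.1 of Fallah et al. [2022a]. The data lie in an interval of length one and have variance $\mathrm{VAR}$. User $i$ adds Gaussian noise of variance $\alpha/(2\varepsilon_i^{(l)})$. The platform publishes a convex combination of the reports with weights $w_i$, possibly adding further Gaussian noise. The risk is the mean squared error, and $r>0$ is arbitrary.

Write the total variance of the privacy noise in the output as $\alpha S/2$, and put $a_i=w_i/\sqrt S$. The central loss of user $i$ is $a_i^2$. The feasible contracts are therefore described by $a_i\ge0$ and

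$$a_i^2\le\varepsilon_i^{(c)}\le\varepsilon_i^{(l)},\qquad\sum_i\frac{a_i^2}{\varepsilon_i^{(l)}}\le1,\qquad\mathrm{MSE}=\frac{\alpha/2+\mathrm{VAR}\sum_ia_i^2}{(\sum_ia_i)^2}\le r,\tag{5}$$

with $0/0=0$. These constraints define a convex set, so $V_\lambda$ is the value of a convex program.

**Proposition 2.** *Theorems 1–4 and Proposition 1 remain true when mechanisms and benchmarks are restricted to the contracts (5). Assumption 1 and the smoothness requirement on the menu are then omitted.*

## 5 Conclusion

When users trade off local against central privacy, not knowing their trust costs the platform a bounded factor that is independent of its task. The sharp factor is $e^{1/e}$ on average over market sizes, and VCG with central losses discounted by $1/e$ achieves it.

Two questions remain. Without averaging, we know only that $\sup_F\limsup_n\mathrm{OPT}_n/\mathrm{FB}_n$ lies between $e^{1/e}\approx1.445$ and $e/(e-1)\approx1.582$. Also, Algorithm 1 optimizes over protocols, and we make no claim about its running time for general tasks.

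# A Additional results and proofs

## A.1 An illustrative example

Take uniform sensitivities and the linear Gaussian contracts (5). We show at the end of A.2 that

$$\mathrm{FB}_n\sim\frac\alpha{2r}\sqrt{\frac3{2n}},\qquad\mathrm{OPT}_n\sim T_n(1/2)\sim\frac\alpha{2r}\sqrt{\frac3n}.\tag{6}$$

An informed platform attains the first expression using only about $\sqrt{6n}$ users.

## A.2 Proofs

We label users so that $c_1\le\dots\le c_n$ and abbreviate

$$\ell_i=\varepsilon_i^{(l)},\quad z_i=\varepsilon_i^{(c)},\quad g_i=\ell_i-z_i,\quad b_i=\sqrt{z_i},\quad B=\sum_iz_i .$$

Thus $C_\lambda=\sum_ic_ig_i+\lambda B$. We specify the levels of a contract by giving $g_i,z_i\ge0$. The *role* of a user is the job of answering the queries addressed to her.

We use three standard facts: Rényi divergence does not increase under post-processing, $e^{(\alpha-1)D_\alpha}$ is jointly convex, and $2\,\mathrm{TV}^2\le\mathrm{KL}\le D_\alpha$. In particular, changing $x_i$ moves $M(x)$ by at most $b_i$ in total variation. We also use that the empirical distribution $\hat P$ of $m$ samples from $P$ satisfies $\mathbb E\,\mathrm{TV}(\hat P,P)\le\sqrt{|\mathcal X|/m}$.

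### Preliminary lemmas

For a positive distribution $R$ on $\mathcal A$, put $\|v\|_R^2=\frac\alpha2\sum_av(a)^2/R(a)$. This expression is jointly convex in $(v,R)$.

**Lemma 1.** *Let $U,Q,Q'$ be distributions on $\mathcal A$ whose ratios to $R$ lie in $[1-\rho,1+\rho]$, where $\rho$ is sufficiently small in terms of $\alpha$. With constants depending only on $\alpha$:*

*(a) $\sqrt{D_\alpha(U\|Q)}=(1+O(\rho))\|U-Q\|_R$.*

*(b) $\sqrt{D_\alpha(U\|Q')}\le\sqrt{D_\alpha(U\|Q)}+(1+O(\rho))\|Q'-Q\|_R$.*

*Proof.* Let $u=U/Q-1$, so that $\mathbb E_Qu=0$ and $|u|=O(\rho)$. Taylor's formula gives
$$\mathbb E_Q(1+u)^\alpha=1+\tfrac{\alpha(\alpha-1)}2(1+O(\rho))\,\mathbb E_Qu^2.$$
Taking logarithms proves (a).

For (b), put $v=Q'-Q$, $Q_t=Q+tv$, and $D(t)=D_\alpha(U\|Q_t)$. Since $\sum_av(a)=0$,
$$D'(t)=-e^{-(\alpha-1)D(t)}\sum_a\Big(\big(U(a)/Q_t(a)\big)^\alpha-1\Big)v(a).$$
By Cauchy–Schwarz and (a), $|D'(t)|\le2(1+O(\rho))\sqrt{D(t)}\,\|v\|_R$. Integrating over $[0,1]$ proves (b). ∎

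In (b), the error factor multiplies only the increment. This matters in the proof of Proposition 1, where many small increments are summed.

**Lemma 2** (dropping users)**.** *Let the platform play the roles of a set $J$ of users itself, using a fixed datum. Their levels may then be set to zero, the other levels remain valid, and smoothness is preserved. The risk increases by at most*
$$\min\Big\{\sum_{i\in J}b_i,\ \Big(\sum_{i\in J}\ell_i\Big)^{1/2}\Big\}.$$

*Proof.* The new protocol on $x$ is the old one on a dataset $x'$ that differs from $x$ only in $J$. This proves the claims about levels and smoothness. Changing one coordinate at a time gives the first risk bound. By the chain rule, the KL divergence between the laws of the seed and answers under $x$ and $x'$ is at most $\sum_{i\in J}\mathbb E[e_i(\omega)]$. Pinsker's inequality gives the second bound. ∎

**Lemma 3** (repairing accuracy)**.** *For every $\mathbf c$ there is a smooth feasible contract with $C_1\le K/h$. Moreover, there is a constant $h_0$ such that the following holds when $h\ge h_0$. Any contract of risk at most $r+\Delta$ can be made feasible while increasing $C_\lambda$ by at most $K\Delta/h$ for all $\lambda\le1$. This preserves smoothness and can leave the levels of any one prescribed user unchanged.*

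*Proof.* Fix $r_1\in(r_*,r)$ and a contract with $m$ users and risk below $r_1$. Replace its output by a uniform one with a small fixed probability. Its risk is then at most $r_1$, and all its output probabilities are at least a constant $\eta>0$. For $n\ge n_0$ we have $\delta\le\eta$.

Let $h\ge h_0$ and $s=\lfloor(h-1)/m\rfloor$. Among the first $h$ users, form $m$ disjoint blocks of size $s$ that avoid the prescribed user. Give each role to a uniformly random member of its own block. The risk is unchanged. A block member has expected local loss at most $K/s$. Her datum changes each output probability by at most $1/s$, so her central loss is at most $K/s^2$ by Lemma 1(a).

We obtain a smooth contract $\pi^0$ with $g_i^0=K/s$ and $z_i^0=K/s^2$ on the blocks and zero levels elsewhere. Since $c_i\le1/h$ on the blocks, $C_1(\pi^0;\mathbf c)\le K/h$. If $h<h_0$, the same construction on any $h_0$ users has constant cost. This proves the first claim.

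To repair a contract, secretly run $\pi^0$ in its place with probability $t=\min\{1,\Delta/(r-r_1)\}$. The risk is then at most $r$. The levels $g_i+tg_i^0$ and $z_i+2tz_i^0$ are valid. For the central levels, this follows from joint convexity and
$$(1-t)e^{(\alpha-1)z_i}+te^{(\alpha-1)z_i^0}\le e^{(\alpha-1)z_i}\big(1+t(e^{(\alpha-1)z_i^0}-1)\big)\le e^{(\alpha-1)(z_i+2tz_i^0)},$$
where the last step holds when $h_0$ is large. The cost increases by at most $2tC_1(\pi^0;\mathbf c)$. ∎

*Construction of the menu.* Round the vector $(g,z)$ of each smooth feasible contract up to multiples of $n^{-4}/2$. Every subset of $\mathbb N^{2n}$ has finitely many coordinatewise minimal elements (Dickson's lemma). Keeping one contract for each minimal rounded vector gives $\mathcal M$.

Any feasible contract becomes smooth if its output is replaced by a uniform one with probability $\delta|\mathcal A|$. This preserves its levels and adds at most $K\delta$ to its risk. Lemma 3 therefore gives

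$$\Phi_\lambda\le K/h\ \text{ for all }\mathbf c,\qquad V_\lambda\le\Phi_\lambda\le V_\lambda+K\delta/h\ \text{ if }h\ge h_0.\tag{7}$$

### Proof of Theorem 1

The upper bound is part of Lemma 3. For the lower bound, take a feasible contract and put $Z=\sum_{i\le h}z_i$ and $\Lambda=\sum_{i>h}\ell_i$. Since $c_i>1/(h+1)$ for $i>h$, we have $C_1\ge Z+\Lambda/(h+1)$.

Drop the first $h$ users using the first bound of Lemma 2, and the others using the second. No query remains, so $r_0-r\le\sqrt{hZ}+\sqrt\Lambda$. Hence
$$(r_0-r)^2\le2(hZ+\Lambda)\le2(h+1)C_1.\qquad∎$$

### Proof of Proposition 1

Fix the other reports. If a report by user $i$ leads to the contract $\pi'$, her utility under (3) is $\Phi_\lambda(1,\mathbf c_{-i})-C_\lambda(\pi';\mathbf c)$, where $\mathbf c$ contains her true sensitivity. Truthful reporting maximizes this expression. The maximum is $R_i$, which is nonnegative because $g_i\ge0$ in every contract.

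Now let $\pi$ be the chosen contract. The total payment is $\Phi_\lambda+(1-\lambda)B+\sum_iR_i$, so it suffices to bound the rents. From (7), $\lambda\ge\delta$, and $h\ge\delta^{-6}$, we have
$$\lambda B\le K/h,\qquad B\le K\delta^5 .$$

Suppose $\pi^i$ is a smooth contract in which user $i$ has zero levels and the risk is at most $r+\Delta_i$. Repair it without using $i$. The cost of the result does not depend on $c_i$, so

$$R_i\le C_\lambda(\pi^i;\mathbf c)-C_\lambda(\pi;\mathbf c)+K\Delta_i/h+n^{-3}.\tag{8}$$

**Step 1: Distrustful users are barely used.** Let $J=\{i:c_i\ge\delta\lambda\}$ and $\Lambda=\sum_{i\in J}\ell_i$. The users in $J$ contribute at least $\delta^2\Lambda$ to $C_\lambda(\pi;\mathbf c)$. Drop them and repair. Optimality of $\pi$ in the menu gives $\delta^2\Lambda\le K\sqrt\Lambda/h+n^{-3}$. Thus
$$\Lambda\le\frac K{\delta^4h^2}+\frac2{\delta^2n^3}\le\frac{K\delta}h,$$
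and consequently

$$\sum_ic_iz_i\le\delta\lambda B+\Lambda\le K\delta/h.\tag{9}$$

**Step 2: The first few users.** For $i\le\delta^{-2}$, obtain $\pi^i$ by dropping $i$. The cost does not increase, and $\Delta_i\le b_i$. These $\Delta_i$ sum to at most $\sqrt B/\delta\le K\delta$. By (8), these users' rents total at most $K\delta/h$.

**Step 3: Replacing any other user.** For $i>\delta^{-2}$, let $m_i=\lceil\delta i\rceil$ and $S_i=\{i-m_i,\dots,i-1\}$. In $\pi^i$, a uniformly random member of $S_i$ plays role $i$ as well as her own, using her own datum for both. This protocol is smooth. By joint convexity, users outside $S_i\cup\{i\}$ keep their levels. We claim that for $j\in S_i$ we may take
$$g_j'=g_j+\ell_i/m_i,\qquad\sqrt{z_j'}=b_j+(1+K\delta)\,b_i/m_i .$$

The local condition holds because $j$ receives the extra role with probability $1/m_i$. For the central condition, let $x,x'$ be datasets of the users other than $i$ that differ only at $j$. Write $M(x;\xi)$ for the original output law when role $i$ has datum $\xi$, and define
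$$U=\frac1{m_i}\sum_{k\in S_i}M(x;x_k),\quad Q=\frac1{m_i}\sum_{k\in S_i}M(x';x_k),\quad Q'=\frac1{m_i}\sum_{k\in S_i}M(x';x_k').$$
The new output laws are $U$ and $Q'$. Joint convexity gives $D_\alpha(U\|Q)\le z_j$, and
$$Q'-Q=\big(M(x';x_j')-M(x';x_j)\big)/m_i .$$

Every distribution appearing here is within $b_i+b_j\le2\sqrt B$ of $R=M(x;x_j)$ in total variation. By smoothness, all ratios to $R$ are within $2\sqrt B/\delta\le K\delta$ of one. Lemma 1(a) gives $\|Q'-Q\|_R\le(1+K\delta)b_i/m_i$, and Lemma 1(b) proves the claim.

Let $\bar z_i$ be the average of $z_j$ over $S_i$. Using $c_j\le c_i$ for $j\in S_i$, $2b_ib_j\le z_i+z_j$, and $1/m_i\le\delta$, we obtain

$$\begin{aligned}C_\lambda(\pi^i;\mathbf c)-C_\lambda(\pi;\mathbf c)&\le c_i\ell_i-c_ig_i+\lambda\Big(\sum_{j\in S_i}(z_j'-z_j)-z_i\Big)\\&\le c_iz_i+\lambda\big((1+K\delta)\bar z_i+K\delta z_i\big).\end{aligned}\tag{10}$$

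To bound the risk, condition on the data of all users other than $i$. The datum of role $i$ formerly had law $P$, and now has the empirical law of the data in $S_i$. The conditional expected loss varies by at most $b_i$ as a function of this datum. Hence $\Delta_i\le b_i\sqrt{|\mathcal X|/m_i}$.

**Step 4: Adding up.** If $j\in S_i$, then $j<i<(j+1)/(1-\delta)$ and $m_i\ge\max\{\delta j,1/\delta\}$. There are at most $(\delta j+1)/(1-\delta)$ such $i$. Therefore
$$\sum_{i>\delta^{-2}}\bar z_i=\sum_jz_j\sum_{i:\,j\in S_i}\frac1{m_i}\le\frac{1+\delta}{1-\delta}\,B .$$
By Cauchy–Schwarz,
$$\sum_{i>\delta^{-2}}\Delta_i\le K\sqrt{B\log n/\delta}\le K\delta .$$
Summing (8) and using (9), (10), and Step 2 gives $\sum_iR_i\le(1+K\delta)\lambda B+K\delta/h$. Since $\lambda B\le K/h$, the proof is complete. ∎

### Proof of Theorem 2

The incentive claims follow from Proposition 1. The function $\lambda\mapsto\Phi_\lambda$ is a minimum of finitely many affine functions, and its derivative is $B_\lambda$ outside a finite set. Thus
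$$\mathbb E_\lambda[\Phi_\lambda+B_\lambda]=\frac1{e-e^\delta}\int_\delta^1\frac d{d\lambda}\big(e^\lambda\Phi_\lambda\big)\,d\lambda\le\frac e{e-e^\delta}\,\Phi_1 .$$
Now apply (4) and (7), and use $1/h\le K\,\mathrm{FB}(\mathbf c)$ from Theorem 1. ∎

### Typical markets and rescaling

From here on, constants may also depend on $F$ and on any parameters held fixed as $n\to\infty$.

Let $h_n\in[1,n]$ solve $nF(1/h_n)=h_n$. Assumption 2 gives $h_n\ge n^{1/(1+\beta_0)}$ for large $n$. Monotonicity of $F$ gives $h_n\le h_{n'}\le(n'/n)h_n$ for $n'\ge n$. Call $\mathbf c$ *typical* if
$$(1-\delta)j/n\le F(c_j)\le(1+\delta)j/n\qquad\text{for all }j\ge h_n^{1/3}.$$

The $F(c_j)$ are uniform order statistics. By Chernoff's bound and a union bound, $\mathbf c$ is typical with probability $1-o(n^{-3})$. For typical $\mathbf c$, taking $j=\lceil h_n/2\rceil$ gives $c_j\le1/h_n\le1/j$, while $j\ge2h_n$ gives $c_j>1/h_n>1/j$. Hence $h_n/2\le h(\mathbf c)\le2h_n$, and Proposition 1 applies.

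For every $\mathbf c$, the first-best cost is at most $K$, and Algorithm 1 pays at most $Kn$ when $\lambda\ge\delta$. Atypical vectors therefore contribute $o(1/h_n)$ to these expectations. By Theorem 1, $\mathrm{FB}_n\asymp1/h_n$. For fixed $\lambda$ and typical $\mathbf c$, we also have $V_\lambda(\mathbf c)\asymp1/h_n$ and $\Phi_\lambda=(1+o(1))V_\lambda$. All $o(1)$ terms below are uniform over typical vectors.

**Lemma 4** (rescaling)**.** *Fix $s,\mu>0$ and $\lambda,\lambda'\in(0,1]$ with $\lambda'\le\mu s\lambda$. Let $\mathbf c$ and $\mathbf c'$ be typical vectors of lengths $n$ and $n'\asymp n$. Suppose that $\lfloor sj\rfloor\le n'$ and $c'_{\lfloor sj\rfloor}\le\mu c_j$ whenever $j>\sqrt{h_n}$ and $c_j<\delta$. Then*
$$V_{\lambda'}(\mathbf c')\le(\mu+o(1))\,V_\lambda(\mathbf c).$$

*Proof.* Start with a smooth contract attaining $\Phi_\lambda(\mathbf c)$. It has $B\le K/h_n$ and $\sum_{c_j\ge\delta}\ell_j\le K/(\delta h_n)$. Drop the users with $j\le\sqrt{h_n}$ and then those with $c_j\ge\delta$. By the two bounds of Lemma 2, the risk increases by $o(1)$.

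Independently for each remaining $j$, give role $j$ to a uniformly random user of the second market in
$$I_j=\{u\in\mathbb N:(1-\delta)sj<u\le sj\}.$$
Put $p_{ju}=\mathbf 1\{u\in I_j\}/|I_j|$. Since $\delta\sqrt{h_n}\to\infty$, we have $|I_j|=(1+o(1))\delta sj$. A user $u$ lies in at most $(1+o(1))\delta u/s$ of these sets, each of size at least $(1-o(1))\delta u$. Hence $\sum_jp_{ju}\le(1+o(1))/s$.

*Local levels.* Take $g_u'=\sum_jp_{ju}\ell_j$. Then
$$\sum_uc_u'g_u'\le\mu\sum_jc_j\ell_j\le\mu\sum_jc_jg_j+\mu\delta B .$$

*Central levels.* Put $d_u=\sum_jp_{ju}b_j$. By Cauchy–Schwarz,
$$\sum_ud_u^2\le\sum_u\Big(\sum_jp_{ju}\Big)\Big(\sum_jp_{ju}z_j\Big)\le(1+o(1))B/s .$$
We claim that $z_u'=(1+o(1))d_u^2$ is valid. Given the users' data, the roles' data are independent, and role $j$ has the empirical law of $I_j$. Change the datum of $u$ from $\xi$ to $\xi'$, and update these laws one role at a time. Let $Y$ be the vector of role data just before role $j$ is updated. The output law is then $Q=\mathbb E\,M(Y)$, and the update adds
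$$v_j=p_{ju}\,\mathbb E\big[M(Y_{-j};\xi')-M(Y_{-j};\xi)\big].$$
Lemma 1(a) with $R=M(Y)$, followed by joint convexity of $\|v\|_R^2$, gives $\|v_j\|_Q\le(1+o(1))p_{ju}b_j$. All intermediate output laws have entries at least $\delta$ and lie within $d_u=o(\delta)$ of one another in total variation. The norms they define therefore agree up to a factor $1+o(1)$. The triangle inequality and Lemma 1(a) prove the claim.

*Risk.* Condition on the users' data and replace the empirical laws by $P$, one role at a time. Taking expectations shows that the risk has increased by at most
$$\sum_jb_j\sqrt{|\mathcal X|/|I_j|}\le K\sqrt{B\log n/\delta}=o(1).$$

Repairing costs $o(1/h_n)$. Since $\lambda'/s\le\mu\lambda$, the resulting feasible contract has $C_{\lambda'}\le\mu\Phi_\lambda(\mathbf c)+o(1/h_n)$. ∎

We will also use a bound on $B_\lambda$. Evaluating the contract chosen for $\lambda$ at a smaller discount $\lambda'$ gives

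$$B_\lambda\le\frac{\Phi_\lambda-\Phi_{\lambda'}}{\lambda-\lambda'}.\tag{11}$$

### Proof of Theorem 3

Let $p=1/(1+\beta)$, so that $\lambda=1-p$. Integrating $f/F$ shows that $F(\mu c)/F(c)\to\mu^\beta$ as $c\to0$, for each $\mu>0$.

Fix $\gamma\in(0,1)$ and $\mu>0$, and put $s=(1-\gamma)\mu^\beta$. Let $\mathbf c$ be typical, $j>\sqrt{h_n}$, and $c_j<\delta$. Then $j=o(n)$, and for large $n$,
$$F(c_{\lfloor sj\rfloor})\le\frac{1+\delta}{1-\delta}\,sF(c_j)\le F(\mu c_j).$$
So Lemma 4 applies with $\mathbf c'=\mathbf c$. Given $\kappa,\kappa'\in(0,1]$, choose $\mu$ so that $\kappa'=(1-\gamma)\mu^{1+\beta}\kappa$. Since $\gamma$ is arbitrary, we get $V_{\kappa'}\le((\kappa'/\kappa)^p+o(1))V_\kappa$. Using this in both directions gives

$$V_\kappa(\mathbf c)=(\kappa^p+o(1))\,\mathrm{FB}(\mathbf c)\qquad\text{for each fixed }\kappa\in(0,1].\tag{12}$$

**Upper bound.** Combine (4), (11), and (12), take expectations, and then let $\lambda'\uparrow\lambda$. This gives
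$$\limsup_n\frac{T_n(\lambda)}{\mathrm{FB}_n}\le\lambda^p+p\lambda^{p-1}=\lambda^{p-1}=\lambda^{-\lambda}.$$

**Lower bound.** We begin with Myerson's argument, as in the proof of Theorem 2 of Fallah et al. [2022a]. Take any incentive compatible, individually rational mechanism and any one user. Let $u(c)$ be her interim utility and $G(c)$ the interim mean of her gap $g$. Incentive compatibility says $u(c)\ge u(c')+(c'-c)G(c')$, so $u$ is convex with $u'=-G$ almost everywhere. Since $u(1)\ge0$, we have $u(c)\ge\int_c^1G$. By Fubini's theorem, the expected total payment is at least $\mathbb E[W]$, where
$$W=\sum_i\big(\psi(c_i)g_i+z_i\big),\qquad\psi(c)=c+\frac{F(c)}{f(c)} .$$

We claim that $W\ge(1-o(1))V_\lambda(\mathbf c)/\lambda$ for every typical $\mathbf c$ and every feasible contract. We may assume $W\le V_\lambda/\lambda\le K/h_n$. Since $\psi(c)\ge c$, we have $\sum_{c_i\ge\delta}\ell_i\le W/\delta=o(1)$. Drop these users and repair, at cost $o(1/h_n)$. For the remaining users, $c_i\le(1+o(1))\lambda\psi(c_i)$, because $\psi(c)/c\to1/\lambda$ as $c\to0$. Thus
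$$V_\lambda\le(1+o(1))\lambda W+o(1/h_n),$$
which proves the claim. Since $W\ge0$ always, (12) yields $\liminf_n\mathrm{OPT}_n/\mathrm{FB}_n\ge\lambda^{p-1}=\lambda^{-\lambda}$. ∎

### Proof of Theorem 4

We first show that if $\lambda\in(0,1]$ is fixed and $n'/n\to1/\lambda$, then for typical $\mathbf c$ of length $n$,

$$V_\lambda(\mathbf c)=(1+o(1))\,\mathrm{FB}_{n'}.\tag{13}$$

Let $\mathbf c'$ be typical of length $n'$ and fix $\gamma\in(0,1)$. With $s=(1-\gamma)/\lambda$, typicality gives $\lfloor sj\rfloor\le n'$ and $F(c'_{\lfloor sj\rfloor})\le F(c_j)$ for all $j>\sqrt{h_n}$, once $n$ is large. Lemma 4 with $\mu=1/(1-\gamma)$ gives $V_1(\mathbf c')\le(\mu+o(1))V_\lambda(\mathbf c)$. Exchanging the two markets and taking $s=(1-\gamma)\lambda$ gives $V_\lambda(\mathbf c)\le(\mu+o(1))V_1(\mathbf c')$. Letting $\gamma\to0$ and averaging over $\mathbf c'$ proves (13).

Put $y(v)=-\log\mathrm{FB}_{\lfloor e^v\rfloor}$ and $n=\lfloor e^v\rfloor$. By (13), for each fixed $a\ge0$ and typical $\mathbf c$,
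$$\Phi_{e^{-a}}(\mathbf c)=(1+o(1))\,e^{-y(v+a)}.$$
Fix $\tau>0$ and let $q=B_{1/e}/(e\,\Phi_{1/e})\in[0,1]$. Apply (11) with $\lambda'=e^{-1-\tau}$ and use $1-e^{-t}\le t$ to obtain
$$q\le\frac{y(v+1+\tau)-y(v+1)}{1-e^{-\tau}}+o(1).$$

By (4), the payment is at most $(1+o(1))\Phi_{1/e}(1+eq)$. The inequality $et\le e^t$ at $t=q+1/e$ gives $1+eq\le e^{q+1/e}$. Taking expectations and then logarithms,

$$\log\frac{T_n(1/e)}{\mathrm{FB}_n}\le\frac1e+\frac{y(v+1+\tau)-y(v+1)}{1-e^{-\tau}}-\big(y(v+1)-y(v)\big)+o(1).\tag{14}$$

We have $y(v)=\log h_{\lfloor e^v\rfloor}+O(1)$. Hence $y(v)\le v+O(1)$, and $y$ changes by $O(1)$ on intervals of bounded length. For fixed $a,a'\ge0$ it follows that
$$\int_{\log n_0}^H\big(y(v+a)-y(v+a')\big)\,dv=(a-a')\,y(H)+O(1).$$
With $H=\log(N+1)$, the integral of the right side of (14) is therefore at most
$$\Big(\frac1e+\frac\tau{1-e^{-\tau}}-1+o(1)\Big)H .$$

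The integral of the left side is $\sum_{n=n_0}^N\log(1+1/n)\log(T_n(1/e)/\mathrm{FB}_n)$. The ratios lie between $1$ and $K$, so replacing $\log(1+1/n)$ by $1/n$ changes the sum by $O(1)$. Divide by $\log N$, let $N\to\infty$, and then let $\tau\to0$. This proves the upper bound. Optimality is Theorem 3 with $\beta=1/(e-1)$. ∎

### Proof of Proposition 2

The preceding proofs use protocols only through a reference contract and three operations: dropping, repairing, and reassigning roles. We give each of these within the class (5). Note that feasibility implies $\sum_ia_i\ge a_0:=\sqrt{\alpha/(2r)}$.

*Reference contract.* For $h\ge h_0$, give each of the first $h$ users $a_i=2a_0/h$, $z_i=a_i^2$, and $\ell_i=4a_0^2/h$. The mean squared error is $r/4+\mathrm{VAR}/h\le r$, and $C_1\le K/h$. For smaller $h$, use any $h_0$ users.

*Dropping.* Set $a_i=\ell_i=z_i=0$ on $J$. By (5) and Cauchy–Schwarz,
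$$\sum_{i\in J}a_i\le\Delta:=\min\Big\{\sum_{i\in J}b_i,\ \Big(\sum_{i\in J}\ell_i\Big)^{1/2}\Big\}.$$
In the proof of Theorem 1, this gives $a_0\le\sqrt{hZ}+\sqrt\Lambda$, which yields the lower bound. In every other use, $\Delta=o(1)$; in Step 1 this follows from $\Lambda\le K/(\delta^2h)$. The formula in (5) then shows that the risk increases by at most $K\Delta$.

*Repairing.* Every contract that we repair has $\Delta=o(1)$, $\sum_ia_i\ge a_0/2$, $\sum_ia_i^2=o(1)$, and $C_\lambda\le K/h$. If its risk exceeds $r$, the term $\alpha/(2(\sum_ia_i)^2)$ is therefore at least $r/2$. Multiply all $a_i$ by $1+K\Delta$ and all levels by $(1+K\Delta)^2$. This restores feasibility, keeps zero levels at zero, and costs at most $K\Delta/h$.

*Reassigning.* Wherever a user received role $j$ with some probability, add that fraction of $(a_j,\ell_j)$ to her own pair instead. The sum of the $a_i$ is unchanged. The function $(a,\ell)\mapsto a^2/\ell$ is homogeneous and subadditive, so $\sum_ia_i^2/\ell_i\le1$ is preserved. Since $a_j\le b_j$, the levels assigned in Step 3 and in Lemma 4 remain valid.

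The risk increases by at most $K$ times the increase in $\sum_ia_i^2$. In Lemma 4 this is $o(1)$. In Step 3 it gives $\Delta_i\le K(z_i+\bar z_i)$, so $\sum_i\Delta_i\le KB\le K\delta$, as Step 4 requires.

Finally, (7) follows from the reference contract and the construction of the menu. The remaining steps are unchanged. ∎

### Proof of (6)

Let $F$ be uniform and $\mathbf c$ typical, and define
$$\Gamma=\min_w\Big\{\sum_iw_i^2+\Big(\sum_iw_i\sqrt{c_i}\Big)^2\Big\},$$
where $w$ ranges over the probability simplex. The optimality conditions give $w_i\propto(t-\sqrt{c_i})_+$, where
$$\sum_i\sqrt{c_i}\,(t-\sqrt{c_i})_+=1,\qquad\Gamma=\frac t{\sum_i(t-\sqrt{c_i})_+}.$$
For $t\asymp n^{-1/4}$, typicality shows that these two sums are asymptotic to $nt^4/6$ and $nt^3/3$. Thus $t^4\sim6/n$ and $\Gamma\sim\sqrt{3/(2n)}$. The number of positive weights is asymptotic to $nt^2\sim\sqrt{6n}$.

For the upper bound on $\mathrm{FB}(\mathbf c)$, use these weights and take $a_i=(1+o(1))a_0w_i$, $z_i=a_i^2$, and $g_i=a_ic_i^{-1/2}\sum_ja_j\sqrt{c_j}$. Since $\sum_iw_i^2\to0$, the factor $1+o(1)$ can be chosen to make this contract feasible. It costs $(1+o(1))a_0^2\Gamma$.

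For the lower bound, take a feasible contract of cost $O(1/h_n)$. The users with $c_i\ge\delta$ contribute $o(1)$ to $\sum_ia_i$. Summing over the others only and using Cauchy–Schwarz,
$$C_1\ge\sum_ic_i\ell_i+(1-\delta)\sum_iz_i\ge\Big(\sum_ia_i\sqrt{c_i}\Big)^2+(1-\delta)\sum_ia_i^2\ge(1-o(1))\,a_0^2\Gamma .$$
This proves the first formula in (6). The second follows from Proposition 2 and Theorem 3 with $\beta=1$. ∎
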